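# Equilibrium Selection and Pure Equilibria in Ethereum's Effective-Balance Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Wang (2026) model Ethereum staking as a two-stage game with square-root issuance and quadratic costs. Validators first choose how many identities to operate and then choose stakes. They prove that stakes are unique once identity counts are fixed, and that the full game has a mixed equilibrium. The equilibrium total stake is left to an unspecified selection rule.

We show that the selection rule has a bounded effect. For every design and population in this model, every mixed equilibrium has expected total stake within $11B$ of an explicit benchmark $z^*$, where $B$ is the largest budget. The standard deviation is at most $\sqrt{Bz^*}+5B$. Both orders are optimal, and neither bound depends on the number of validators.

We also determine which designs guarantee a pure equilibrium. Among populations with $z^*\ge 6B$, one always exists if and only if the maximum effective balance equals the activation threshold, as it did before Pectra. For every larger cap, deciding existence is weakly NP-hard, even when $B/z^*$ is arbitrarily small.

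**Keywords:** Proof-of-stake, Equilibrium selection, Commitment, Proportional allocation

## 1 Introduction

The cost of attacking a proof-of-stake chain grows with the stake committed to it. Ethereum influences this amount through its issuance curve and two per-identity limits: an activation threshold $\underline r$ and a cap $\bar r$. Both limits were 32 ETH until the Pectra upgrade raised the cap to 2,048 ETH.

Zhang and Wang (2026) study these limits through a restructuring game. Each validator chooses an identity count, which confines its stake to an interval, and the stake market then clears. Their Theorem 1 gives a unique stake equilibrium for fixed participants and counts. Their Theorem 2 gives a mixed equilibrium when counts are chosen strategically. The designer's objective is then evaluated under an exogenous equilibrium-selection rule.

Two questions remain. How much of the uniqueness survives when validators can enter, exit, split and merge? And when does the restructuring game have the pure equilibria on which their numerical procedure relies?

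**Our contribution.** We answer both questions in the original model. Let $B$ be the largest budget, $S$ the total stake, and $z^*$ the total stake that price-taking validators would supply.

- We prove that every mixed equilibrium satisfies $z^*-9B\le\mathbb E S\le z^*+11B$ (Theorem 1). This holds for all designs and populations, although $S$ itself can fluctuate on the larger scale $\sqrt{Bz^*}$.
- We prove that, among populations with $z^*\ge6B$, a pure equilibrium is guaranteed exactly when $\bar r=\underline r$. For every $\bar r>\underline r$, including the Pectra and uncapped designs, deciding existence is weakly NP-hard (Theorem 2).
- We deduce that moving the cap anywhere in $[2\underline r,\infty]$ changes expected stake by at most $20B$, whichever equilibria are played (Corollary 1).

**Paper structure.** Section 2 recalls the model and defines the benchmark. Section 3 describes how stakes respond to one count change. Section 4 states the main results, and Section 5 discusses their limits. The appendices contain the proofs.

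### 1.1 Related Work

The stake subgame is a Cournot game. Novshek (1980) shows that, for identical firms with U-shaped average costs, pure free-entry equilibria have output within one efficient scale of the competitive output. Novshek and Sonnenschein (1978) prove a limit theorem that allows randomized entry. Theorem 1 is in this tradition. It differs in giving a finite-market bound for all mixed equilibria of heterogeneous players who commit before competing. Our benchmark is a convexified competitive equilibrium in the sense of Starr (1969). Lemma 5 adapts the bounded size-bias technique from probability (Ghosh and Goldstein, 2011).

An identity count is a commitment to an interval. Saloner (1987) and Bade et al. (2009) study such commitments between two players, and the Stackelberg example in Proposition 2(b) follows Saloner's idea.

When $\bar r=\underline r$, the game is an integer Cournot game. Our existence proof for this case uses the classical argument for strategic substitutes (Novshek, 1985; see also Dubey et al., 2006). Bichler et al. (2026) use the same nested binary search for integer Tullock contests. The new part of Theorem 2 is the converse.

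He et al. (2024) prove NP-completeness for Tullock contests with increasing returns. Our stake subgames are concave, and the hardness comes from commitment. Liu et al. (2020) construct approximate pure equilibria in one-stage nonconvex aggregative games. Proposition 3 is a simple two-stage counterpart.

## 2 Preliminaries and Model

### 2.1 Model

A design is a triple $(\alpha,\underline r,\bar r)$ with $\alpha>0$ and $0<\underline r\le\bar r\le\infty$. Validator $i\in\{1,\dots,M\}$ has budget $B_i$ and cost
$$C_i(q)=c_iq+\tfrac12\kappa_iq^2,\qquad c_i>0,\quad\kappa_i\ge0 .$$
Validators with $B_i<\underline r$ can never participate and are omitted. Write $B=\max_iB_i$.

Validators simultaneously choose counts $L_i\in\{0,\dots,\lfloor B_i/\underline r\rfloor\}$. Count $k$ confines the stake to
$$I_i^k=[k\underline r,\,b_i^k],\qquad b_i^k=\min\{B_i,k\bar r\},\qquad b_i^0=0 .$$
After observing the counts, validators choose stakes. With unit reward $p(z)=\alpha/\sqrt z$, stake $q$ against opponents' total $R$ earns
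$$V_i(q;R)=q\,p(q+R)-C_i(q),$$
and zero stake earns zero.

The stake equilibrium that follows a count profile is its *reset*, written $(Q_1,\dots,Q_M)$. The *restructuring game* assigns each count profile its reset payoffs. "Equilibrium" means a Nash equilibrium of this finite game, and mixed equilibria include pure ones. The designer values $S=\sum_iQ_i$ and $D_{\rm op}=\sum_iL_i$.

### 2.2 The Quantity Reset

The marginal reward at stake $q$ and total $z$ is $m(q,z)=p(z)(1-q/2z)$. Since $(1-x/2)^2(1+3x)\ge1$ on $[0,1]$,
$$p(z+3q)\le m(q,z)\le p(z)\qquad(0\le q\le z).\tag{1}$$
Let $Q_{i,k}(z)$ be the projection onto $I_i^k$ of the solution $q$ of $m(q,z)=C_i'(q)$. For $q=Q_{i,k}(z)$,
$$q<b_i^k\ \Rightarrow\ m(q,z)\le C_i'(q),\qquad q>k\underline r\ \Rightarrow\ m(q,z)\ge C_i'(q).\tag{2}$$

We use the following facts from Zhang and Wang (2026, Proposition 2, Theorem 1 and Corollary 1). The payoff $V_i$ is strictly concave in own stake. Each share $Q_{i,k}(z)/z$ is continuous and nonincreasing. Every nonzero count profile has a unique reset, given by $Q_i=Q_{i,L_i}(S)$, where $S$ is the unique positive solution of $\sum_iQ_{i,L_i}(z)=z$. Consequently, for every count profile and every $z>0$,
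$$\sum_iQ_{i,L_i}(z)\le z\iff z\ge S.\tag{3}$$

Write $\bar C_i(q,y)=\tfrac12[C_i'(q)+C_i'(y)]$, so that $C_i(y)-C_i(q)=(y-q)\bar C_i(q,y)$. Concavity of the reward and (1) give
$$V_i(y;R)-V_i(q;R)\ge(y-q)\,[\,p(R+4y)-\bar C_i(q,y)\,]\qquad(0\le q<y).\tag{4}$$

### 2.3 The Price-Taking Benchmark

Let $F_i=\bigcup_kI_i^k$ be the set of stakes available to validator $i$. Let $q_i^-(z)$ and $q_i^+(z)$ be the smallest and largest maximizers of $p(z)q-C_i(q)$ over $F_i$.

**Definition 1 (Benchmark stake).** The benchmark $z^*$ is the unique $z>0$ with $\sum_iq_i^-(z)\le z\le\sum_iq_i^+(z)$.

To see that it is well defined, consider $\alpha^2/P+\sum_i\max_{q\in F_i}\{Pq-C_i(q)\}$. This function of $P>0$ is strictly convex and diverges at $0$ and $\infty$. Its one-sided derivatives at $P=p(z)$ are $\sum_iq_i^\mp(z)-z$, so $p(z^*)$ is its unique minimizer.

Write $p^*=p(z^*)$ and $q_i^\pm=q_i^\pm(z^*)$. For $q^*\in\{q_i^-,q_i^+\}$ and $q\in F_i$, optimality of $q^*$ gives
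$$q<q^*\Rightarrow C_i'(q)\le\bar C_i(q,q^*)\le p^*,\qquad q>q^*\Rightarrow C_i'(q)\ge\bar C_i(q^*,q)\ge p^*.\tag{5}$$

## 3 Static Setting

A validator's stake falls as the total rises, provided its share is at most two-thirds. A mixed equilibrium may put positive probability on profiles where this condition fails. Part (b) of the next lemma covers those profiles.

**Lemma 1 (Monotone responses).** Let $q=Q_{i,k}(z)$ and $q'=Q_{i,k}(z')$ with $z\le z'$.

(a) If $q\le2z/3$, then $q'\le q$. In particular, $Q_{i,k}$ is nonincreasing on $[3B/2,\infty)$.

(b) If $q\le z$, then $q'/\sqrt{z'}\le q/\sqrt z$.

Throughout, write $\hat z=\max\{z,3B/2\}$.

**Lemma 2 (One count change).** Fix the opponents' counts and two counts $k<k'$ of validator $i$. Let $(q,z)$ and $(q',z')$ be its stake and the total stake in the two resets.

(a) We have $q\le q'$, $z\le z'$ and $\hat z'\le\hat z+B$. If $q=q'$, then $z=z'$.

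(b) We have $q'p(z')-qp(z)=\tilde p\,(q'-q)$ for some $\tilde p$ with $p(z')/(1+q'/z')\le\tilde p\le p(z')$.

(c) If no opponent stakes more than $2z/3$ under $k$, then the payoff under $k'$ is at least $V_i(y;z-q)$ for every $y\in I_i^{k'}$.

Appendix A proves both lemmas.

## 4 Dynamic Setting

### 4.1 Total Stake Across All Equilibria

**Theorem 1 (Uniqueness of expected stake up to $O(B)$).** For every design and every population, every mixed equilibrium of the restructuring game satisfies
$$z^*-9B\ \le\ \mathbb E S\ \le\ z^*+11B,\qquad\sqrt{\operatorname{Var}S}\ \le\ \sqrt{Bz^*}+5B .$$

*Proof (Sketch).* Each validator can deviate to the count that carries its benchmark stake. This bounds the expected unit reward, weighted by the validator's shortfall or excess relative to a reference stake. The weights are correlated with $S$, and a Cauchy–Schwarz estimate would lose $\sqrt{Bz^*}$. Instead, we use market clearing to exchange total shortfall for total excess. This gives the correlation a favorable sign, up to the effect of a single validator. Appendix B gives the full argument. ∎

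For pure equilibria, realized stakes can replace budgets.

**Proposition 1 (Pure equilibria).** Consider a pure equilibrium with $S>0$ whose largest stake $\bar q$ is at most $2S/3$. Then $z^*-3\bar q-4\underline r\le S\le z^*+3\bar q$.

**Proposition 2 (Optimality of the orders).**

(a) For every design there is a sequence of populations with $z^*/B\to\infty$ with two properties. Each population has two pure equilibria whose totals differ by $B$. Each also has a mixed equilibrium, and along these $\operatorname{Var}S/(Bz^*)\to1$.

(b) For the uncapped design, there are populations with $B/\underline r$ and $z^*/B$ arbitrarily large that have two pure equilibria whose totals differ by at least $B/11$.

### 4.2 Pure Post-Reset Equilibria

For computational statements we rescale stakes and payoffs so that $\alpha=\underline r=1$. Populations are then given by rational numbers written in binary.

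**Theorem 2 (Designs that guarantee a pure equilibrium).**

(a) Let $\bar r=\underline r$ and $z^*\ge6B$. A pure equilibrium exists and can be found in polynomial time. There is an integer $n$ such that every pure equilibrium has $D_{\rm op}\in\{n,n+1\}$ and $S=\underline rD_{\rm op}$.

(b) Fix any design with $\bar r>\underline r$, including $\bar r=\infty$, and any $\lambda>0$. Some population with $z^*\ge\lambda B$ has no pure equilibrium. Deciding whether such a population has a pure equilibrium is NP-hard, by a reduction from Subset Sum.

*Proof (Sketch).* In (a), counts determine stakes, and stakes are strategic substitutes near the clearing total. In (b), a validator can lock its stake by adding an identity, or leave its stake flexible. The gain from locking depends on both the level and the responsiveness of the opponents' stakes. These two effects make the interaction asymmetric, and three validators can form a cycle. Further validators break the cycle exactly when they solve a Subset Sum instance. Appendix C gives the full argument. ∎

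**Example 1 (Part (a) needs a size condition).** Let $\alpha=\underline r=\bar r=1$ and $\kappa_1=\kappa_2=0$, with $(B_1,c_1)=(3,1/3)$ and $(B_2,c_2)=(1,0.55)$. Validator 1's best response is 2 when validator 2 is out and 3 when it is in. Validator 2 enters against 2 and exits against 3. No pure equilibrium exists.

When $B/z^*$ is small, the obstruction in Theorem 2(b) involves only small gains.

**Proposition 3 (Approximate pure equilibrium).** For every design and every population with $z^*\ge6B$, there is a pure count profile at which no validator $i$ can gain more than
$$B_i\,[\,p(z^*-4B)-p(z^*+2B)\,]=O(p^*B_i\,B/z^*).$$

Appendix D proves Propositions 1–3.

### 4.3 Protocol Design

If $\bar r\ge2\underline r$, consecutive intervals $I_i^k$ with $k\ge1$ meet, and the last one reaches $B_i$. Hence $F_i=\{0\}\cup[\underline r,B_i]$, and $z^*$ does not depend on the cap. Theorem 1 then gives the following.

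**Corollary 1 (The cap has a bounded effect on security).** Fix $\alpha$, $\underline r$ and the population. Take any two caps in $[2\underline r,\infty]$ and any mixed equilibrium under each. The two values of $\mathbb E S$ differ by at most $20B$.

No such statement holds for the identity count, even at a fixed design.

**Example 2 (The identity count depends on selection).** Let $\bar r=64\underline r$, as under Pectra. Give $M$ validators budget $\bar r$ and a linear cost below $p(M\bar r)/2$. Every active validator stakes its whole budget at a profit, so every profile of positive counts is an equilibrium. Total stake is always $M\bar r$, while $D_{\rm op}$ ranges from $M$ to $64M$.

## 5 Discussion

The designer's two coordinates behave differently. Two designs whose benchmarks differ by more than $20B$ are ranked in expected security in the same way under every selection rule. The identity count can vary by a factor of 64 across equilibria of the current design. Moreover, unless P = NP, no polynomial-time procedure can always return a pure equilibrium when one exists and $\bar r>\underline r$.

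The results have limits. We do not claim that the constants 9 and 11 are optimal. Theorem 1 is informative only when $B$ is small relative to $z^*$, and it is too coarse to certify the 0.098% stake effect in Zhang and Wang's simulation. Its proof uses quadratic costs and independent randomization, so it does not cover correlated equilibria. The populations in Theorem 2(b) have finely tuned costs, and pure equilibria may still be common in practice.

## Appendix A. Proofs in Section 3

*Proof (Lemma 1).* Both claims are immediate if $q=b_i^k$. Otherwise $m(q,z)\le C_i'(q)$. Suppose that $t\ge q$ satisfies $m(t,z')\le m(q,z)$. Then $m(t,z')\le C_i'(t)$ and $t\ge k\underline r$, so $q'\le t$.

For (a), take $t=q$ and use
$$\partial_zm(q,z)=-\frac{p(z)}{2z}\Big(1-\frac{3q}{2z}\Big).$$
For (b), put $\rho=q/\sqrt z\le\sqrt z$ and take $t=\rho\sqrt{z'}$. The function $m(\rho u,u^2)=\alpha(1/u-\rho/2u^2)$ is nonincreasing for $u\ge\rho$. ∎

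*Proof (Lemma 2).* If $z=0$, no opponent is active, $q'=z'\le B$, and all claims are immediate. Assume $z>0$. Since $Q_{i,k'}\ge Q_{i,k}$ pointwise, (3) gives $z'\ge z$.

Put $u=\sqrt z$, $u'=\sqrt{z'}$, $\rho=q/u$ and $\rho'=q'/u'$. Summing Lemma 1(b) over the opponents gives $u'-\rho'\le u-\rho$. Thus $0\le u'-u\le\rho'-\rho$. Since $q'-q=u'(\rho'-\rho)+\rho(u'-u)$,
$$u'(\rho'-\rho)\le q'-q\le(u'+\rho')(\rho'-\rho).$$
The reward difference is $\alpha(\rho'-\rho)$, which proves (b). The same display shows that $q\le q'$, and that $q=q'$ forces $z=z'$.

If $z'>\hat z$, Lemma 1(a) and (3) give
$$z'-q'=\sum_{j\ne i}Q_{j,L_j}(z')\le\sum_{j\ne i}Q_{j,L_j}(\hat z)\le\hat z .$$
This completes (a). Under the hypothesis of (c), Lemma 1(a) gives $z'-q'\le z-q$. The stake $q'$ is a best response in $I_i^{k'}$ to $z'-q'$, and $V_i$ is nonincreasing in the opponents' total. This proves (c). ∎

## Appendix B. Proof of Theorem 1

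Fix a mixed equilibrium. When we treat one validator, we drop its index from $C_i$, $\bar C_i$ and $\kappa_i$. For a count $k$ in its support and a realization of the opponents' counts, let $(q,z)$ be its stake and the total. After a deviation, let $(q',z')$ be the new values and $\Gamma$ the payoff gain. Equilibrium means that every deviation has $\mathbb E[\Gamma\mid L_i=k]\le0$.

### B.1 Two Incentive Inequalities

**Lemma 3 (Upward deviations).** If $z^*\ge8B$, then every validator satisfies
$$\mathbb E\big[(q_i^+-Q_i)_+\,(z^*-6B-\hat S)\big]\le0 .$$

*Proof.* Write $y=q_i^+$ and $P=p(\hat z+6B)$. Convexity of $p$ gives $P-p^*\ge\frac{p^*}{2z^*}(z^*-6B-\hat z)$. It therefore suffices to prove $\mathbb E[(y-q)_+(P-p^*)\mid L_i=k]\le0$.

If $b_i^k\ge y$ and $q<y$, then (1), (2) and (5) give $P\le m(q,z)\le C'(q)\le p^*$. The inequality then holds pointwise.

If $b_i^k<y$, deviate to a count $k'>k$ with $y\in I_i^{k'}$. We show that in every realization
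$$\Gamma\ge(y-q)(P-p^*).\tag{6}$$
For $z\ge3B/2$, this follows from Lemma 2(c), (4) and (5).

Now let $z<3B/2$. Then $P=p(15B/2)>p^*$ and $z'\le5B/2$. By (1), $m(q',z')\ge p(11B/2)>p^*$, so (2) and (5) force $q'\ge y$. Put $x=q'/z'$. Lemma 2(b) and $(1+x)^2\le1+3x$ give
$$\tilde p\ge p(z'+3q')\ge p(11B/2),\qquad m(q',z')\le(1+x)(1-x/2)\,\tilde p\le\tfrac98\tilde p .$$
In particular, $\frac78\tilde p\ge p(352B/49)\ge P$.

If $q'=y$, then $\Gamma\ge(y-q)(\tilde p-p^*)$ and (6) holds. If $q'>y$, then $C'(q')\le\frac98\tilde p$ by (2). Put $\theta=(y-q)/(q'-q)\in(0,1)$. Because $C'$ is affine,
$$\bar C(q,q')=\frac{\bar C(q,y)+(1-\theta)C'(q')}{2-\theta}\le\frac{p^*+\frac98(1-\theta)\tilde p}{2-\theta}.$$
Using $\theta(2-\theta)\le1$, we obtain
$$\frac{\Gamma}{q'-q}=\tilde p-\bar C(q,q')\ge\frac{\frac78\tilde p-p^*}{2-\theta}\ge\theta(P-p^*).$$
This is (6). ∎

For downward deviations, put
$$p_0=p(z^*+3B),\qquad p_1=p(z^*+6B),\qquad k_i=\lfloor q_i^-/\underline r\rfloor .$$
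Then $q_i^-\in I_i^{k_i}$. Let $y_i$ maximize $p_0q-C_i(q)$ over $I_i^{k_i}$. Since $p_0<p^*$, (5) gives $y_i\le q_i^-$. Hence $\sum_iy_i\le z^*$. Optimality of $y_i$ also gives
$$y_i<b_i^{k_i}\Rightarrow C_i'(y_i)\ge p_0,\qquad y_i>k_i\underline r\Rightarrow C_i'(y_i)\le p_0.\tag{7}$$

**Lemma 4 (Downward deviations).** Every validator satisfies $\mathbb E[(Q_i-y_i)_+(p(S)-p_1)]\ge0$, where the integrand is zero if $S=0$.

*Proof.* Write $y=y_i$. If $k\le k_i$ and $q>y$, then $k\underline r\le y<q\le b_i^{k_i}$. By (2) and (7), $p(z)\ge C'(q)\ge p_0>p_1$, so the inequality holds pointwise.

Let $k>k_i$, so that $q>q_i^-\ge y$. Deviate to $k_i$. By Lemma 2, $q'\le q$, $z'\le z$, and
$$\Gamma\ge C(q)-C(q')-p(z)(q-q').\tag{8}$$
Put $D=p^*-p_0>0$. We have
$$\bar C(y,q)\ge p_0+D/2.\tag{9}$$
Indeed, (5) gives this if $y=q_i^-$. Otherwise $C'(y)\ge p_0$ by (7), and $C'(q)\ge p^*$ by (5).

It suffices to show that $\Gamma\ge(q-y)(p_1-p(z))$ in every realization.

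**Case $q'\ge y$.** By (8) and (9), $\Gamma\ge(q-q')(p_1-p(z))$. This is the claim if $q'=y$. If $q'>y$, then (2) and (7) give $p(z')\ge C'(q')\ge p_0$. Thus $z'\le z^*+3B$, and $z\le z^*+4B$ by Lemma 2(a). So $p_1-p(z)<0$, and the claim follows from $q-q'\le q-y$.

**Case $q'<y$.** By (1), (2) and (7),
$$p(z+3B)\le m(q',z')\le C'(q')\le C'(y)\le p_0 .$$
Write $C'(q')=p(w)$. Then $w\ge z^*+3B$ and $z\ge w-3B$. Convexity of $p$ gives
$$p(z)-C'(q')\le p(w-3B)-p(w)\le D .$$
Also $\kappa(q-y)=C'(q)-C'(y)\ge D$, so $\kappa>0$. Therefore
$$C(y)-C(q')-p(z)(y-q')\ge-D(y-q')+\frac\kappa2(y-q')^2\ge-\frac{D^2}{2\kappa}\ge-\frac D2(q-y).$$
By (9), $C(q)-C(y)-p(z)(q-y)\ge(q-y)(p_0+D/2-p(z))$. Adding the two bounds and using (8) gives $\Gamma\ge(q-y)(p_0-p(z))$, which proves the claim. ∎

### B.2 A Correlation Inequality

Put
$$\hat Q_i=Q_{i,L_i}(\hat S),\qquad N=\sum_i\hat Q_i,\qquad\mu=\mathbb E\hat S .$$
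If $S\ge3B/2$, then $N=S$. Otherwise $0\le N\le3B/2$ by (3). Hence $\hat S=\max\{N,3B/2\}$, and both $\hat S-S$ and $\hat S-N$ lie in $[0,3B/2]$.

We use Chebyshev's association inequality: two functions of one random variable that are monotone in the same direction have nonnegative covariance. Since $\hat S$ and $N-\hat S$ are nondecreasing in $N$,
$$\operatorname{Cov}(N,\hat S)\ge\operatorname{Var}\hat S\ge0.\tag{10}$$

**Lemma 5 (Association).** Let $h$ be nonincreasing and let $\varphi\ge0$.

(a) If $\varphi$ is nondecreasing, then $\mathbb E[\varphi(\hat Q_i)h(\hat S)]\ge\mathbb E\varphi(\hat Q_i)\cdot\mathbb Eh(\hat S+B)$.

(b) If $\varphi$ is nonincreasing, then $\mathbb E[\varphi(\hat Q_i)h(\hat S)]\le\mathbb E\varphi(\hat Q_i)\cdot\mathbb Eh(\hat S-B)$.

*Proof.* Condition on $L_i=k$. By Lemma 1(a), $\hat Q_i$ is a nonincreasing function of $\hat S$. The conditional covariance of $\varphi(\hat Q_i)$ and $h(\hat S)$ is therefore nonnegative in (a) and nonpositive in (b).

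By independence, the conditional law of $\hat S$ is the law of $\hat S(k,\mathbf L_{-i})$. This variable is within $B$ of $\hat S(\mathbf L)$ by Lemma 2(a). Thus
$$\mathbb Eh(\hat S+B)\le\mathbb E[h(\hat S)\mid L_i=k]\le\mathbb Eh(\hat S-B).$$
Multiply by $\mathbb E[\varphi(\hat Q_i)\mid L_i=k]\ge0$ and average over $k$. ∎

### B.3 Completing the Proof

**Lower bound.** The bound is immediate if $z^*<8B$ or $\mu\ge z^*$, so assume neither holds. Define the total shortfall and excess
$$Y=\sum_i(q_i^+-\hat Q_i)_+,\qquad W=\sum_i(\hat Q_i-q_i^+)_+ .$$

When $S<3B/2$, we have $m(\hat Q_i,\hat S)\ge p(9B/2)>p^*$. Then (2) and (5) give $\hat Q_i\ge\min\{q_i^+,b_i^{L_i}\}$, so $(q_i^+-\hat Q_i)_+\le(q_i^+-Q_i)_+$. On this event $z^*-6B-\hat S>0$. Summing Lemma 3 therefore yields
$$\mathbb E[Y(z^*-6B-\hat S)]\le0.\tag{11}$$

We have $Y=W+\sum_iq_i^+-N$, so $\mathbb EY\ge\mathbb EW+z^*-\mu>\mathbb EW\ge0$. Lemma 5(a) with $h(s)=\mu-s$ gives $\mathbb E[W(\mu-\hat S)]\ge-B\,\mathbb EW$. By (10),
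$$\mathbb E[Y(\mu-\hat S)]=\mathbb E[W(\mu-\hat S)]+\operatorname{Cov}(N,\hat S)\ge-B\,\mathbb EY .$$
Together with (11), this gives $(z^*-7B-\mu)\,\mathbb EY\le0$. Hence $\mu\ge z^*-7B$ and $\mathbb ES\ge z^*-9B$.

**Upper bound.** We prove $\mu\le z^*+11B$, which suffices because $S\le\hat S$. Assume $\mu>z^*$, and put
$$T=\sum_i\min\{Q_i,y_i\},\qquad\hat T=\sum_i\min\{\hat Q_i,y_i\},\qquad X=\hat S-\hat T .$$
Summing Lemma 4 gives $\mathbb E[(S-T)(p(S)-p_1)]\ge0$. We claim that pointwise
$$X\,(p(\hat S)-p_1)\ge(S-T)(p(S)-p_1).\tag{12}$$

The two sides are equal if $S\ge3B/2$. On $[0,3B/2]$, the function $z(p(z)-p_1)$ increases from zero, because its derivative is at least $p(6B)-p_1>0$. This proves (12) when $S=0$, where $\hat T=0$. If $0<S<3B/2$, Lemma 1(b) gives $\hat T\le T\sqrt{\hat S/S}$. Hence $\hat T(p(\hat S)-p_1)\le T(p(S)-p_1)$, and (12) follows.

We conclude that $p_1\,\mathbb EX\le\mathbb E[Xp(\hat S)]$. Now decompose
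$$X=\Big(\hat S-\sum_iy_i\Big)+\sum_i(y_i-\hat Q_i)_+ .$$
The first term has positive mean, since $\mu>z^*\ge\sum_iy_i$. Let $h(s)=p(\max\{s,3B/2\})$. Apply Chebyshev's inequality to the first term and Lemma 5(b) to the others. This gives
$$\mathbb E[Xp(\hat S)]\le\mathbb EX\cdot\mathbb Eh(\hat S-B).$$
Since $\mathbb EX>0$, we obtain $p_1\le\mathbb Eh(\hat S-B)$. By Jensen's inequality,
$$\frac1{z^*+6B}\le J:=\mathbb E\,\frac1{\max\{\hat S-B,\,3B/2\}} .$$

It remains to bound $J$. Let $g(s)=1/\max\{s-2B,3B/2\}$, so that $J=\mathbb Eg(\hat S+B)$. We have $sg(s)\le1+2Bg(s)$ and $g(s)\le\frac53g(s+B)$. Lemma 5(a) with $\varphi(q)=q$ gives
$$J\,\mathbb EN\le\mathbb E[Ng(\hat S)]\le\mathbb E[\hat Sg(\hat S)]\le1+\tfrac{10}3BJ .$$
Therefore
$$\mu\le\mathbb EN+\tfrac32B\le z^*+\big(6+\tfrac{10}3+\tfrac32\big)B<z^*+11B .$$

**Variance.** Lemma 5(a) with $\varphi(q)=q$ and $h(s)=\mu-s$ gives $\operatorname{Cov}(N,\hat S)\le B\,\mathbb EN\le B\mu$. By (10), $\operatorname{Var}\hat S\le B(z^*+11B)$. Since $\hat S-S\in[0,3B/2]$,
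$$\sqrt{\operatorname{Var}S}\le\sqrt{B(z^*+11B)}+\tfrac34B\le\sqrt{Bz^*}+5B .\qquad∎$$

## Appendix C. Proof of Theorem 2

Throughout this appendix, $\alpha=\underline r=1$.

### C.1 Equal Threshold and Cap

Here $Q_i=L_i$. For integers $1\le k\le\min\{n,B_i\}$, the gain from the $k$-th identity, when it brings the total to $n$, is
$$\Delta_i(k,n)=\int_0^1[\,m(k-t,n-t)-C_i'(k-t)\,]\,dt .$$
Payoffs are concave in own stake. So a profile with total $n$ is an equilibrium exactly when $\Delta_i(L_i,n)\ge0\ge\Delta_i(L_i+1,n+1)$ for all $i$, omitting infeasible counts.

Let $n_0=\lceil3B/2\rceil\le5B/2$. The gain $\Delta_i(k,n)$ decreases in $k$. It strictly decreases in $n\ge n_0$, by the formula for $\partial_zm$ in Appendix A. By (1) and (5),
$$\Delta_i(k,n)\ge p(11B/2)-p^*>0\qquad(n\le n_0,\ k\le q_i^+).\tag{13}$$

**Existence.** For $n\ge n_0$, let $h_i(n)$ be the number of $k$ with $\Delta_i(k,n)>0$, and put $H(n)=\sum_ih_i(n)$. Each $h_i$ is nonincreasing, and (13) gives $H(n_0)\ge z^*>n_0$. Let $n$ be the largest integer with $H(n)\ge n$. Then $H(n+1)\le n\le H(n)$. Choose integers $L_i\in[h_i(n+1),h_i(n)]$ that sum to $n$. This profile is an equilibrium.

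Binary search computes each $h_i(n)$ and then $n$. Each comparison involves two square roots of integers and can be decided exactly by squaring. The running time is polynomial.

**Possible totals.** Let an equilibrium have total $n'$. If $n'<n_0$, then (13) forces $L_i\ge q_i^+$ for all $i$, which gives the contradiction $n'\ge z^*$. Thus $n'\ge n_0$ and $L_i\ge h_i(n'+1)$. Hence $H(n'+1)\le n'$, which implies $n'\ge n$.

If $n'\ge n+2$, every active validator has $\Delta_i(L_i,n+1)>\Delta_i(L_i,n')\ge0$. Then $n'\le H(n+1)\le n$, a contradiction. This proves (a). ∎

### C.2 Embedding a Linear Game

Consider $\ell$ validators whose budgets sum to $H$, with parameters $\theta_i\in\mathbb R$ and $\nu_i\ge0$. Their *linear game* has the same counts and intervals as before. Its stake payoffs are
$$u_i=Q_i(\theta_i-y)-\tfrac12\nu_iQ_i^2,\qquad y=\sum_jQ_j .$$

To embed it, take an integer $Z\ge H$ with $2Z>\max_i\theta_i$. Put $\gamma=p(Z)/2Z$, and give validator $i$ the costs
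$$c_i=p(Z)-\gamma\theta_i>0,\qquad\kappa_i=\gamma\nu_i .$$
Add *anchors*, which are validators with linear cost $p(Z)/4$ and integer budgets that sum to $Z$.

**Lemma 6 (Linearization).**

(a) We have $z^*\ge Z$. Whatever the others do, an anchor's optimal counts are exactly those whose upper bound equals its budget. With such a count it stakes its whole budget.

(b) Let the anchors use such counts, and divide payoffs by $\gamma$. For the other validators, the marginal payoffs, reset stakes and reset payoffs differ from those of the linear game by at most $\Pi/Z$. Here $\Pi$ is a fixed polynomial in $\ell$, $H$, $\max_i|\theta_i|$ and $\max_i\nu_i$.

*Proof.* Price-taking anchors supply $Z$ at every unit reward of at least $p(Z)$, so $z^*\ge Z$. Every total $z$ is at most $2Z$, so $p(z)/2>p(Z)/4$. By (2), an anchor always stakes its upper bound. By Lemma 2(b), $\tilde p\ge p(z')/2$, so its payoff strictly increases with that bound. This proves (a).

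The scaled payoff of any other validator is $Q_i(\theta_i-\phi(y))-\nu_iQ_i^2/2$, where
$$\phi(y)=2Z\big[1-(1+y/Z)^{-1/2}\big].$$
On $[0,H]$ we have $|\phi'-1|\le3H/2Z$ and $|\phi(y)-y|\le3H^2/4Z$. Marginal payoffs therefore differ by at most $3H^2/Z$.

The Jacobian of the linear game's marginal payoffs is $-\operatorname{diag}(1+\nu_i)-\mathbf 1\mathbf 1^{\top}\preceq-I$. Let $\mathbf Q$ and $\mathbf Q'$ be the resets of the two games at the same counts. Adding their first-order variational inequalities gives
$$\|\mathbf Q-\mathbf Q'\|^2\le\frac{3\sqrt\ell H^2}{Z}\,\|\mathbf Q-\mathbf Q'\| .$$
This bounds the difference in stakes, and the bound on payoffs follows. ∎

### C.3 A Hard Threshold Game

A *threshold game* has players $i=1,\dots,n$, each with a size $h_i\in\{1,2,4\}$, a positive integer weight $w_i$, and a threshold $\tau_i\in\mathbb Z+\frac12$. For $x\in\{0,1\}^n$, put
$$\Lambda_i(x)=\sum_{j\ne i}x_jw_j(2h_i+h_j).$$
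Call $x$ *stable* if, for every $i$, $x_i=1$ exactly when $\Lambda_i(x)<\tau_i$.

**Lemma 7.** Some threshold game has no stable vector, and deciding whether a stable vector exists is NP-hard.

*Proof.* Take a Subset Sum instance (Karp, 1972) with positive integers $w_4,\dots,w_n$ and target $1\le T\le\sum_{j\ge4}w_j$. Give these item players size 1, and put $K=10\sum_{j\ge4}w_j$. Players 1, 2, 3 have sizes $4,2,1$ and weights $13K,19K,21K$. With $W=\sum_{j\ge4}w_jx_j\le K/10$, the loads and chosen thresholds are:

| Player | $\Lambda_i(x)$ | $\tau_i$ |
|---|---|---|
| $1$ | $190Kx_2+189Kx_3+9W$ | $189K+9T-\frac12$ |
| $2$ | $104Kx_1+105Kx_3+5W$ | $105K-\frac12$ |
| $3$ | $78Kx_1+76Kx_2+3W$ | $78K-\frac12$ |
| $j\ge4$ | $78Kx_1+76Kx_2+63Kx_3+3(W-w_jx_j)$ | $63K+3(T-w_j)+\frac12$ |

In a stable vector, $x_3=1-x_1$ and $x_2=1-x_3$. If $x_1=1$, then $x_2=1$ and $\Lambda_1\ge190K>\tau_1$, a contradiction. Hence $(x_1,x_2,x_3)=(0,0,1)$.

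Stability of player 1 now requires $W\ge T$. In particular, some item has $x_j=1$, and its stability requires $W\le T$. Conversely, the table shows that $(0,0,1)$ together with any items that sum to $T$ is stable.

A single item of weight 2 with $T=1$ gives a game without a stable vector. ∎

### C.4 Realizing Threshold Games

Fix $\bar r>1$ and $\lambda$. Given a threshold game, we construct in polynomial time a population with $z^*\ge\lambda B$. It has a pure equilibrium exactly when the threshold game has a stable vector. With Lemma 7, this proves Theorem 2(b).

**Step 1: Specify the population.** Choose an integer $G\ge2$ with $(G-1)\bar r\ge G$. Choose a rational $\delta\in(0,1/4]$ such that $1+2\delta\le\bar r$ and no multiple of $\bar r$ lies in $[g-\delta,g)$ for $g\in\{G,2G,4G\}$. Both constants depend only on $\bar r$.

For a small rational $\varepsilon>0$, each player $i$ becomes a *switcher*, with budget $g_i=Gh_i$ and parameters
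$$\beta_i=\varepsilon w_i,\qquad t_i=\tfrac23g_i+\tfrac\varepsilon9(4G\tau_i-2w_ig_i).$$
Add a *follower*, indexed by $0$, with budget $1+2\delta$ and parameters $g_0=1+\delta$, $\beta_0=1/2$ and $t_0=0$. Let $\bar g=\sum_{i=0}^ng_i$, and set
$$\theta_i=\bar g-t_i+g_i/\beta_i,\qquad\nu_i=1/\beta_i-1 .$$
In the linear game, the marginal payoff of validator $i$ is then
$$\frac{g_i-Q_i}{\beta_i}-t_i+(\bar g-y).\tag{14}$$

Embed this game as in Appendix C.2, using $n_1=\lceil\max\{2,\lambda\}\rceil$ equal anchors. Take $Z$ to be a large square multiple of $n_1$, so that all costs are rational. Then $B=Z/n_1$ and $z^*\ge\lambda B$. By Lemma 6(a), we may fix the anchors at their full budgets. Every total is then at least $Z\ge2B$.

**Step 2: Reduce each choice to two options.** Always $y\le\bar g+\delta$. For small $\varepsilon$, a switcher's marginal payoff (14) is thus at least 1 on $[0,g_i-\delta]$, whatever the others stake. For large $Z$, its true marginal payoff is positive there too.

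A count with $b_i^k<g_i$ has $b_i^k<g_i-\delta$. By Lemma 2(c) with stake $g_i-\delta$, it is strictly worse than count $g_i-1$, whose interval is $[g_i-1,g_i]$. All counts $k<g_i$ with $b_i^k=g_i$ give the same reset, because their lower bounds never bind. We call these counts *flexible* and write $x_i=1$. The remaining count $g_i$ *locks* the stake at $g_i$, and we write $x_i=0$.

At $Q_0=1$, the follower's marginal payoff (14) is at least $3\delta$. For large $Z$, concavity shows that staking 1 earns it a positive payoff against any opponents' stakes. It therefore strictly prefers count 1 to its only other count, 0.

**Step 3: Compute the gain from locking.** We work in the linear game. Let $\mathcal F$ be the set of flexible switchers, and write $d_j=g_j-Q_j$ and $D=\bar g-y=\sum_jd_j$. Setting (14) to zero for $j\in\mathcal F\cup\{0\}$ gives
$$d_j=\beta_j(t_j-D),\qquad D=\frac{\sum_{j\in\mathcal F}\beta_jt_j}{3/2+\sum_{j\in\mathcal F}\beta_j}=\frac{4\varepsilon}9\sum_{j\in\mathcal F}w_jg_j+O(\varepsilon^2).$$
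For small $\varepsilon$, we have $0<d_j<\delta$ on $\mathcal F$ and $|d_0|<\delta$. These stakes are interior to their intervals, so they form the reset.

Let $i\in\mathcal F$, and put $s=\frac12+\sum_{j\in\mathcal F\setminus\{i\}}\beta_j$. If $i$ locks, its stake rises by $d_i$ and the total rises by $d_i/(1+s)$. Using $\theta_i-y=(1+\nu_i)Q_i$, its gain is
$$d_i\Big[Q_i-\frac{g_i}{1+s}-\frac{\nu_id_i}2\Big]=d_i\Big[\frac{g_is}{1+s}-\frac{1+\beta_i}2(t_i-D)\Big].$$
We have
$$\frac s{1+s}=\frac13+\frac{4\varepsilon}9\sum_{j\in\mathcal F\setminus\{i\}}w_j+O(\varepsilon^2).$$
Substituting this and the expressions for $D$ and $t_i$, the constant terms cancel, and so do the terms in $w_ig_i$. The gain from locking equals
$$d_i\cdot\frac{2G\varepsilon}9\,\big[\Lambda_i(x)-\tau_i+O(\varepsilon)\big].\tag{15}$$

**Step 4: Choose the parameters.** The constants in the $O(\cdot)$ terms are polynomially bounded in $n$, $\max_iw_i$ and $\max_i|\tau_i|$. Also $|\Lambda_i-\tau_i|\ge1/2$. We can therefore take $1/\varepsilon$ polynomial in these numbers so that Steps 2 and 3 apply and (15) has the sign of $\Lambda_i(x)-\tau_i$. We can also ensure $d_i\ge\varepsilon$, so that (15) has absolute value at least $\varepsilon^2/9$.

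Next take $Z$ large enough that $\Pi/Z<\min\{\delta,\varepsilon^2/20\}$. By Lemma 6(b), all these signs persist in the true game. Both $\varepsilon$ and $Z$ have polynomial bit length.

A switcher thus strictly prefers a flexible count if $\Lambda_i(x)<\tau_i$, and strictly prefers to lock otherwise. Every pure equilibrium gives a stable vector, and every stable vector gives a pure equilibrium. ∎

## Appendix D. Further Proofs in Section 4

*Proof (Proposition 1).* **Lower bound.** If $S<z^*$, some validator has $q=Q_i<q_i^+$. Let $y$ be the smaller of $q_i^+$ and the first multiple of $\underline r$ strictly above $q$. Then $y\in F_i$ and $q<y\le q+\underline r$.

We have $V_i(y;S-q)\le V_i(q;S-q)$. This follows from optimality in the reset if $y\le b_i^{L_i}$, and from Lemma 2(c) otherwise. By (4) and (5), $p(S-q+4y)\le\bar C_i(q,y)\le p^*$. Hence $z^*\le S+3\bar q+4\underline r$.

**Upper bound.** Suppose $S>z^*+3\bar q$. Some validator has $q=Q_i>q_i^-$, so $C_i'(q)\ge p^*>p(S)$. By (2), $q=L_i\underline r$. Let it deviate to $\lfloor q_i^-/\underline r\rfloor<L_i$, with new stake $q'$. Then $q'<q$, since equality would leave the total unchanged and contradict (2).

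By Lemma 2(b), the gain is at least $(q-q')[\bar C_i(q',q)-p(S)]$. If $q'\ge q_i^-$, then $\bar C_i(q',q)\ge p^*>p(S)$. If $q'<q_i^-$, then (1) and (2) give $C_i'(q')\ge p(S+3\bar q)$. In that case
$$\bar C_i(q',q)>\tfrac12[\,p(S+3\bar q)+p(S-3\bar q)\,]\ge p(S).$$
The deviation is profitable in both cases, a contradiction. ∎

*Proof (Proposition 2).* **(a)** For $n\ge2$, take $M=n^2$ validators with budget $\underline r$ and linear cost $p(n\underline r)$. Then $B=\underline r$ and $z^*=nB$. Profiles with $n-1$ or $n$ active validators are pure equilibria.

By the intermediate value theorem, some common entry probability $\pi\in(0,1)$ makes entry break even. In this mixed equilibrium, $S/B$ is binomial, so $\operatorname{Var}S=(1-\pi)B\,\mathbb ES$. Theorem 1 gives $\mathbb ES/z^*\to1$ and $\pi\le(n+11)/n^2\to0$.

**(b)** Normalize $\alpha=\underline r=1$ and fix an integer $U\ge2$. Apply Appendix C.2 to two validators with budgets $10U$, $\nu_1=\nu_2=0$ and $(\theta_1,\theta_2)=(12U,16U)$. Use $Z$ anchors of budget 1, so that $B=10U$.

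Let a leader $i$ choose count $\theta_i-\theta_j/2$, and let the other validator $j$ choose count 1. In the linear game, the reset is $(4U,6U)$ when validator 1 leads and $(U,10U)$ when validator 2 leads. In both cases the leader's marginal payoff is strictly negative, and $j$'s stake is interior.

If the leader stakes $q$, then $j$ stakes at least $(\theta_j-q)/2$. The leader's payoff is therefore at most $q(\theta_i-\theta_j/2-q/2)$. This bound is uniquely maximized at the leader's current stake. No other count produces that stake, because the marginal payoff there is negative. So the leader's count is strictly optimal.

These strict properties persist for large $Z$ by Lemma 6. Validator $j$ then plays an unconstrained best response to the leader's lower bound. No deviation can push the leader below that bound, so $j$ cannot gain. Both profiles are therefore equilibria. As $Z\to\infty$, their totals differ by $U+o(1)$, and $U=B/10$. ∎

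*Proof (Proposition 3).* By changing one coordinate at a time, choose $q_i^*\in\{q_i^-,q_i^+\}$ with $z^*\le\sum_iq_i^*\le z^*+B$. Choose counts with $q_i^*\in I_i^{L_i}$.

If $S>z^*+B$, some $Q_i>q_i^*$, and (2) and (5) give $p(S)\ge p^*$. If $S<z^*-3B$, some $Q_i<q_i^*$, and (1), (2) and (5) give $p(S+3B)\le p^*$. Both are contradictions, so $z^*-3B\le S\le z^*+B$.

Let $\pi_i=p^*q_i^*-C_i(q_i^*)$. Validator $i$ can stake $q_i^*$ in the reset, so it earns at least $\pi_i-B_i[p^*-p(z^*+2B)]$. By Lemma 2(a) and $z^*\ge6B$, any count deviation leaves a total of at least $z^*-4B$. It therefore earns at most $\pi_i+B_i[p(z^*-4B)-p^*]$. Subtracting the two bounds proves the claim. ∎
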